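\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ClB}{\mathcal{B}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bphit}{\tilde{\boldsymbol{\phi}}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\gJ}{\nabla J}
\newcommand{\Jb}{\bar{J}}
\newcommand{\nm}[1]{\Vert #1 \Vert_2}
\newcommand{\nmsq}[1]{\Vert #1 \Vert_2^2}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Convergence of Batch Updating Methods: \\
A Short Proof Without Martingale Convergence}
\author{Claude}
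\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of
Reddy and Vidyasagar on the almost sure convergence of batch updating with
biased search directions and unbounded variance.
The original proof rests on the Robbins--Siegmund lemma, and hence on the
supermartingale convergence theorem.
We use neither.
Instead, the value of the objective function is frozen when it first
exceeds a given level, and the expected increments are added up.
The outcome is one inequality, which gives boundedness when the level is
high and convergence when the level is low.
All four conclusions of the theorem are obtained, and two of its assumptions
are seen to be redundant.
\end{abstract}

\section{Introduction}\label{sec:Intro}

\subsection{Scope of the Paper}

In this paper we study the minimization of a smooth, possibly nonconvex
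function $J : \R^d \to \R$ by the iteration
\begin{equation}\label{eq:update}
\bth_{t+1} = \bth_t + \al_t \bphi_{t+1} ,
\end{equation}
where $\al_t$ is a step size and $\bphi_{t+1}$ is a random approximation
to $-\gJ(\bth_t)$.
In batch updating, only a few components of $\bphi_{t+1}$ are nonzero,
and these may be finite differences of noisy function values.
The approximation can therefore be biased, and its variance can grow
with $t$.
Reddy and Vidyasagar \cite[Theorem 1]{RV22} proved a general theorem for
this situation.
Under successively stronger hypotheses, it asserts that the iterates are
bounded, that the gradient tends to zero along a subsequence, that
$J(\bth_t)$ tends to its minimum, and that $\bth_t$ approaches the set of
minimizers.

Our objective is a simpler proof of the same theorem.
The usual argument shows first that $J(\bth_t)$ has \textit{some} limit,
and then identifies the limit.
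The first step is the deep one, and it is more than the theorem requires.
It is enough to bound the probability that $J(\bth_t) - \min J$ exceeds a
level $a$ at some time $t \geq n$.
Until that level is exceeded, every error term is bounded by a
\textit{deterministic} summable sequence.
So the probability can be bounded by a telescoping sum of ordinary
expectations, and the same sum controls the gradients.

The entire proof is contained in Section \ref{ssec:proof}.
From probability theory it uses only the basic rules for conditional
expectations and the monotone and bounded convergence theorems.

\section{Literature Review}\label{sec:Review}

We confine the review to methods of proof.
The algorithms themselves are surveyed in \cite{RV22,KV24}.

\medskip\noindent
\textbf{One-step estimates:}
Like its predecessors, our proof starts by inserting \eqref{eq:update} into
the quadratic upper bound for a function with a Lipschitz gradient; see
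\cite{PT73,BT00,RV22}.
Lemma \ref{lem:step} below is this standard computation, carried out on a
level set.

\medskip\noindent
\textbf{Supermartingale convergence:}
Gladyshev \cite{Gl65} and Robbins and Siegmund \cite{RS71} showed how to
turn such an estimate into a supermartingale, to which Doob's convergence
theorem applies.
This is the route taken in \cite{V22,RV22}.
Karandikar and Vidyasagar \cite{KV24} streamline it and weaken the
conditions on the noise.
It is also the route of recent expositions such as \cite{We26}.
The approach of \cite{KRV25} through laws of large numbers allows heavier
tails, but it requires a contraction-type condition, and its conditions on
the noise are verified using martingale convergence.

\medskip\noindent
\textbf{Exit probabilities:}
Stopping a process at its first passage above a level is the idea behind
the maximal inequalities of Kolmogorov and of Ville \cite{Vi39}.
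Its use for Lyapunov functions is classical; see Kushner \cite{Ku67}.
Wang and Ramdas \cite{WR23} use truncation at a level to handle
nonintegrable supermartingales.
Lemma \ref{lem:key} below belongs to this family, and we claim no novelty
for stopping or truncation as such.

\medskip\noindent
\textbf{Similar works:}
Two recent papers also depart from the Robbins--Siegmund route.
\begin{enumerate}
\item
The closest is that of Neri, Pischke and Powell
\cite[Theorems 2.8 and 3.4]{NPP25}.
They prove convergence to zero by applying Ville's inequality from a late
deterministic time at which a concave function of the process has small
mean.
Our proof of Item 3 uses the same principle.
Their argument passes through a rescaled and compensated supermartingale,
and treats the descent terms by a separate lemma.
\item
Jin et al.\ \cite{Jin25} analyze unbiased stochastic gradient descent, under
weaker conditions on the step sizes, by counting upcrossings with a sequence
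of stopping times.
\end{enumerate}

What is different here is that the process is frozen \textit{at the outset},
with the descent term kept in the sum.
As a result no supermartingale has to be constructed, and boundedness,
summability and convergence all come from one inequality.
A detailed comparison is given in Section \ref{ssec:compare}.

\section{General Convergence Theorem for Batch Updating}\label{sec:Thm}

In this section we recall the setting and the theorem of \cite{RV22}, and
then give the new proof.

\subsection{Various Assumptions}

Following \cite{V22}, we say that $\eta : \R_+ \to \R_+$ is of
\textbf{Class $\ClB$} if it vanishes at $0$ and has a positive infimum on
each interval $[\delta,M]$ with $0 < \delta < M < \infty$.
Let $S(J)$ be the set of stationary points of $J$, and let
$\rho(\bth,S(J))$ be the Euclidean distance from $\bth$ to this set.
The assumptions on $J$ are labelled as in \cite{RV22}.
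\begin{enumerate}
\item[(J1).] $J$ is continuously differentiable, and $\gJ$ is
$2L$-Lipschitz on $\R^d$, where $L > 0$.
\item[(J2).] $J$ attains its minimum $J^*$, and every set
$\{ \bth : J(\bth) \leq c \}$ is compact.
We write $\Jb := J - J^*$.
\item[(J3).] For some $C_1 > 0$ and all $\bth$, we have
$\nmsq{\gJ(\bth)} \leq C_1 \Jb(\bth)$.
\item[(J4).] For some $\mu$ of Class $\ClB$ and all $\bth$, we have
$\mu(\Jb(\bth)) \leq \nm{\gJ(\bth)}$.
\item[(J5).] For some $\nu$ of Class $\ClB$ and all $\bth$, we have
$\rho(\bth,S(J)) \leq \nu(\Jb(\bth))$.
\end{enumerate}
Under (J4), the set $S(J)$ coincides with the set of global minimizers.

Next we turn to the algorithm \eqref{eq:update}.
The step sizes $\al_t \in (0,1)$ are deterministic, and $\{ \bth_t \}$ is
adapted to a filtration $\{ \F_t \}$.
The initial guess may be random, and no moment condition is imposed on it.
The bias and the noise of the search direction are
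\[
\bphit_t := E(\bphi_{t+1} | \F_t) + \gJ(\bth_t) , \qquad
\bzeta_{t+1} := \bphi_{t+1} - E(\bphi_{t+1} | \F_t) .
\]
It is assumed that there are deterministic numbers $b_t, \sigma_t \geq 0$
for which the following hold almost surely, for each $t$.
\begin{enumerate}
\item[(D1).] $\nm{\bphit_t} \leq b_t$.
\item[(D2).] $E( \nmsq{\bzeta_{t+1}} | \F_t ) \leq
\sigma_t^2 ( 1 + \nmsq{\gJ(\bth_t)} )$.
\end{enumerate}

\subsection{Theorem Statement}

\begin{theorem}[Reddy and Vidyasagar \cite{RV22}]\label{thm:main}
Let $\{ \bth_t \}$ be generated by \eqref{eq:update}.
Assume (J1)--(J3), (D1), (D2), and
\begin{equation}\label{eq:steps}
\sum_{t=0}^\infty \al_t^2 < \infty , \qquad
\sum_{t=0}^\infty \al_t b_t < \infty , \qquad
\sum_{t=0}^\infty \al_t^2 \sigma_t^2 < \infty .
\end{equation}
Then the following statements hold almost surely.
\begin{enumerate}
\item The sequences $\{ J(\bth_t) \}$, $\{ \gJ(\bth_t) \}$ and
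$\{ \bth_t \}$ are bounded.
\item If $\sum_t \al_t = \infty$, then
$\liminf_{t \to \infty} \nm{\gJ(\bth_t)} = 0$.
\item If $\sum_t \al_t = \infty$ and (J4) holds, then $J(\bth_t) \to J^*$
and $\gJ(\bth_t) \to \bz$.
\item If $\sum_t \al_t = \infty$ and (J4), (J5) hold, then
$\rho(\bth_t,S(J)) \to 0$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Main Convergence Theorem}\label{ssec:proof}

We write $E(X;A)$ for the integral of $X$ over the event $A$, and set
\[
V_t := \Jb(\bth_t) , \qquad \bg_t := \gJ(\bth_t) , \qquad
K_a := 1 + C_1 a ,
\]
\[
\eps_t := \al_t b_t + L \al_t^2 [ (1+b_t)^2 + \sigma_t^2 ] , \qquad
r_n := \sum_{t=n}^\infty \eps_t .
\]
By \eqref{eq:steps}, both $\{ \al_t \}$ and $\{ \al_t b_t \}$ are
square-summable, and hence so is $\{ \al_t (1+b_t) \}$.
Therefore $r_0 < \infty$ and $r_n \to 0$.

\begin{lemma}\label{lem:step}
Let $a > 0$. Almost surely on the event $\{ V_t \leq a \}$,
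\begin{equation}\label{eq:step}
E( V_{t+1} | \F_t ) \leq V_t - \al_t \nmsq{\bg_t} + K_a \eps_t .
\end{equation}
\end{lemma}

\begin{proof}
By (J1), for all $\bth, \bh \in \R^d$,
\begin{equation}\label{eq:taylor}
J(\bth + \bh) - J(\bth) = \int_0^1 \IP{\gJ(\bth + s \bh)}{\bh} \, ds
\leq \IP{\gJ(\bth)}{\bh} + L \nmsq{\bh} .
\end{equation}
On the event $\{ V_t \leq a \} \in \F_t$, assumptions (J3), (D1) and (D2)
give
\begin{equation}\label{eq:local}
\nmsq{\bg_t} \leq K_a , \qquad
\nmsq{\bphit_t} \leq b_t^2 K_a , \qquad
E( \nmsq{\bzeta_{t+1}} | \F_t ) \leq \sigma_t^2 K_a .
\end{equation}
Since $\bphi_{t+1}$ has conditional mean $\bphit_t - \bg_t$, on this event
we have
\begin{align*}
E( \IP{\bg_t}{\bphi_{t+1}} | \F_t )
& = - \nmsq{\bg_t} + \IP{\bg_t}{\bphit_t}
\leq - \nmsq{\bg_t} + b_t K_a , \\
E( \nmsq{\bphi_{t+1}} | \F_t )
& = \nmsq{\bphit_t - \bg_t} + E( \nmsq{\bzeta_{t+1}} | \F_t )
\leq [ (1+b_t)^2 + \sigma_t^2 ] K_a .
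\end{align*}
Now use \eqref{eq:taylor} with $\bth = \bth_t$ and
$\bh = \al_t \bphi_{t+1}$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $a > 0$ and $n \geq 0$, and let
$A := \{ V_t \leq a \mbox{ for all } t \geq n \}$. Then
\begin{equation}\label{eq:key}
a P(A^c) + \sum_{t=n}^\infty \al_t E( \nmsq{\bg_t} ; A )
\leq E( \min \{ V_n , a \} ) + K_a r_n .
\end{equation}
\end{lemma}

\begin{proof}
For $t \geq n$, let $A_t := \{ V_n \leq a , \ldots , V_t \leq a \} \in \F_t$,
and define the frozen process
\[
Z_t := V_t \mbox{ on } A_t , \qquad Z_t := a \mbox{ on } A_t^c .
\]
Thus $0 \leq Z_t \leq a$ and $Z_n = \min \{ V_n , a \}$.
On $A_t^c$ we have $Z_{t+1} = Z_t$.
On $A_t$ we have $Z_t = V_t \leq a$ and
$Z_{t+1} = \min \{ V_{t+1} , a \} \leq V_{t+1}$.
So integrating \eqref{eq:step} over $A_t$, and using $A \subseteq A_t$,
gives
\[
E(Z_{t+1}) + \al_t E( \nmsq{\bg_t} ; A ) \leq E(Z_t) + K_a \eps_t .
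\]
Add these inequalities for $n \leq t < N$, note that
$E(Z_N) \geq a P(A_N^c)$, and let $N \to \infty$.
Since $A_N$ decreases to $A$, the result is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $W := \limsup_{t \to \infty} V_t$.
In Lemma \ref{lem:key} we have $\{ W > a \} \subseteq A^c$. Hence
\begin{equation}\label{eq:tail}
P( W > a ) \leq E( \min \{ V_n / a , 1 \} ) + \frac{K_a}{a} \, r_n
\qquad \mbox{for all } a > 0 , \; n \geq 0 .
\end{equation}

\noindent\textbf{Item 1:}
Fix $n$ and let $a \to \infty$ in \eqref{eq:tail}.
Since $V_n$ is finite, bounded convergence gives
$P(W = \infty) \leq C_1 r_n$.
Letting $n \to \infty$ shows that $\{ V_t \}$ is almost surely bounded.
The same then holds for $\{ \bg_t \}$ by (J3), and for $\{ \bth_t \}$
by (J2).

\medskip\noindent\textbf{Item 2:}
For an integer $M \geq 1$, let
$B_M := \{ V_t \leq M \mbox{ for all } t \geq 0 \}$.
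Lemma \ref{lem:key} with $a = M$ and $n = 0$ shows that
$\sum_t \al_t E( \nmsq{\bg_t} ; B_M ) < \infty$.
Because $\sum_t \al_t = \infty$, there are \textit{deterministic} times
$t_1 < t_2 < \cdots$, depending on $M$, with
$E( \nmsq{\bg_{t_k}} ; B_M ) \leq 2^{-k}$.
Then $E( \sum_k \nmsq{\bg_{t_k}} ; B_M ) \leq 1$, and so
\begin{equation}\label{eq:subseq}
\bg_{t_k} \to \bz \quad \mbox{almost surely on } B_M .
\end{equation}
By Item 1, $P(B_M) \to 1$ as $M \to \infty$. This proves Item 2.

\medskip\noindent\textbf{Item 3:}
Fix $M$ and the times $t_k$ as above.
On $B_M$ we have $V_{t_k} \leq M$, and (J4) gives
$\mu(V_{t_k}) \leq \nm{\bg_{t_k}}$.
Since $\mu$ has a positive infimum on $[\delta,M]$ for each
$\delta \in (0,M)$, it follows from \eqref{eq:subseq} that
$V_{t_k} \to 0$ almost surely on $B_M$.
Now fix $a > 0$, put $n = t_k$ in \eqref{eq:tail}, and let $k \to \infty$.
The integrand is at most $1$ and tends to zero almost surely on $B_M$,
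while $r_{t_k} \to 0$. Therefore
\[
P( W > a ) \leq P( B_M^c ) .
\]
Letting $M \to \infty$ gives $P(W > a) = 0$ for every $a > 0$.
Thus $V_t \to 0$ almost surely, and then $\bg_t \to \bz$ by (J3).

\medskip\noindent\textbf{Item 4:}
Take a sample path on which $\{ \bth_t \}$ is bounded and
$J(\bth_t) \to J^*$.
Every subsequence of $\{ \bth_t \}$ has a convergent subsequence.
By continuity its limit minimizes $J$, and so lies in $S(J)$.
Hence $\rho(\bth_t,S(J)) \to 0$.
\end{proof}

\section{Various Features of the Proof}\label{sec:Features}

In this section we record which assumptions were really used, and compare
the argument with earlier ones.
Nothing here is needed for Theorem \ref{thm:main}.

\subsection{Convergence Under Weaker Assumptions}

Assumption (J5) was never invoked.
Nor would it settle Item 4 merely by substituting $\bth_t$, because a
function of Class $\ClB$ need not be continuous at the origin.
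The compactness argument above takes care of this point.

Assumption (J3) is also redundant, as is known; see \cite{KV24}.
Indeed, if $J^* := \inf J$ is finite, then \eqref{eq:taylor} with
$\bh = - \gJ(\bth)/(2L)$ gives
\begin{equation}\label{eq:J3}
\nmsq{\gJ(\bth)} \leq 4 L \Jb(\bth) .
\end{equation}

Finally, (D1) and (D2) entered only through \eqref{eq:local}.
So for deterministic step sizes, the same proof covers the more general
noise model for which convergence was established in \cite{KV24}.

\begin{theorem}\label{thm:weak}
Assume (J1), \eqref{eq:steps}, and $J^* := \inf J > -\infty$.
In place of (D1) and (D2), assume that almost surely
\[
\nm{\bphit_t} \leq b_t ( 1 + \nm{\gJ(\bth_t)} ) , \qquad
E( \nmsq{\bzeta_{t+1}} | \F_t ) \leq \sigma_t^2 ( 1 + \Jb(\bth_t) ) .
\]
Then the assertions about $J(\bth_t)$ and $\gJ(\bth_t)$ in Items 1--3 of
Theorem \ref{thm:main} remain true.
If (J2) also holds, then all four items remain true, without (J5).
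\end{theorem}

\begin{proof}
By \eqref{eq:J3}, (J3) holds with $C_1 = 4L$.
On $\{ V_t \leq a \}$ we have $(1 + \nm{\bg_t})^2 \leq 2 + 8La$ and
$1 + V_t \leq 1 + a$.
So \eqref{eq:local} holds with $K_a := 2 + (1+8L) a$.
Repeat Section \ref{ssec:proof} with this $K_a$.
The only change is that the bound $C_1 r_n$ in Item 1 becomes $(1+8L) r_n$.
Compactness of the level sets is used only for the assertions about
$\{ \bth_t \}$ itself.
\end{proof}

\subsection{Comparison with Earlier Proofs}\label{ssec:compare}

Each of the arguments compared here needs a one-step estimate at the start,
and a short use of $\sum_t \al_t = \infty$ and (J4) at the end.
They differ in what lies between.

In \cite{RV22,KV24}, the one-step estimate has the global form
\[
E(V_{t+1} | \F_t) \leq (1 + \delta_t) V_t + \gamma_t - \al_t \nmsq{\bg_t} ,
\]
with $\{ \delta_t \}$ and $\{ \gamma_t \}$ summable, and the
Robbins--Siegmund lemma is cited.
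Written out, this means dividing by the products $\prod_{s<t} (1+\delta_s)$,
adding correction terms to obtain a supermartingale that is bounded below,
applying Doob's convergence theorem, and undoing the transformation.
Doob's theorem in turn is usually derived from the upcrossing inequality.

The route of \cite{NPP25} avoids Doob's theorem.
It retains the products and the correction terms, applies a concave
transformation and Jensen's inequality, and cites Ville's inequality.
A deterministic version of the Robbins--Siegmund lemma is used to sum the
descent terms.
Moreover, \cite[Theorem 3.4]{NPP25} assumes integrability and a regularity
condition in the mean.
To obtain Theorem \ref{thm:main} in this way, one would still have to prove
Item 1 and deduce that condition from (J4).

Here the middle part consists of Lemma \ref{lem:key} alone.
No products appear, because below the level $a$ the multiplicative error is
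at most a constant.
The cost is the term $K_a r_n$, which is proportional to $a$ for large $a$,
so that \eqref{eq:tail} with $n = 0$ does not give boundedness.
Letting $a \to \infty$ \textit{first} and $n \to \infty$ \textit{afterwards}
removes this cost.
Since $Z_t$ is bounded, the integrability of $J(\bth_t)$ never has to be
checked.

The longer arguments do give information beyond Theorem \ref{thm:main}.
The Robbins--Siegmund lemma shows that $J(\bth_t)$ has a limit even without
(J4), and \cite{NPP25} provides rates.
We do not prove these additional statements.

The next example indicates why one should expect a first-passage step to
remain.

\begin{example}
Let $\xi_1, \xi_2, \ldots$ be independent real random variables with mean
zero and $\sum_t E(\xi_t^2)/t^2 < \infty$.
Take $J(\theta) = \theta^2/2$, $\theta_0 = 0$, $\al_t = 1/(t+2)$ and
$\phi_{t+1} = - \theta_t + \xi_{t+1}$.
The hypotheses of Item 3 hold with $b_t = 0$,
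$\sigma_t^2 = E(\xi_{t+1}^2)$ and $\mu(r) = \sqrt{2r}$.
By induction, $\theta_t = (\xi_1 + \cdots + \xi_t)/(t+1)$.
Thus Theorem \ref{thm:main} contains Kolmogorov's variance criterion for the
strong law of large numbers.
The classical proof of this special case already uses a first-passage
argument, in the form of Kolmogorov's inequality.
\end{example}

\section{Conclusions}

In this paper, we have proved all four parts of the batch updating theorem
of \cite{RV22} from the single telescoping inequality \eqref{eq:key}.
The inequality is read in three ways:
\begin{itemize}
\item At a high level and a late starting time, it shows that the iterates
are bounded.
\item At a fixed level and starting time zero, it supplies deterministic
times at which the gradient is small.
\item At a low level and starting from those times, it shows that the
objective function converges to its minimum.
\end{itemize}
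Lemma \ref{lem:key} uses nothing about the algorithm other than
\eqref{eq:step}.
It therefore applies to any method that has a nonnegative Lyapunov function
obeying such an estimate on its level sets.

\end{document}
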